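# Interpretable Causal Models without an Oracle: Rational Degree Determines What Subgroup Tables Can Deconfound

Claude

*Autonomous unpublished manuscript*

## Abstract

An interpretable model of treatment effects can be trained by imitating a blackbox oracle, but its causal guarantee then rests on the accuracy of that oracle. We ask how much confounding can be removed using only subgroup tables, which cross-classify treatment and outcome by a few covariates at a time. When the effect is a shallow decision tree, we determine the answer up to constant factors in the error and in the order of the tables. The optimal error is the product of the errors of the best *rational* approximations to the baseline outcome and the propensity score. Honest trees and regression adjustment are limited by *polynomial* approximation, and can need tables of exponentially higher order. We attain the rational bound from samples by semidefinite programming, for every covariate distribution. This yields quasi-polynomial time guarantees under confounding by decision trees of any depth, or by one-hidden-layer ReLU networks of constant width. The guarantee covers classes for which no statistical query learner of comparable complexity can train an oracle.

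## 1 Introduction

A treatment recommendation learned from hospital records must pass two tests. It must reflect the effect of the treatment rather than the way patients were selected for it, and a physician must be able to examine it. Kim and Bastani (2019) meet both requirements in two stages. They train a blackbox *oracle* to predict counterfactual outcomes, and then fit an interpretable model to its predictions. Their error bound contains the error of the oracle. In their experiments, this indirect approach beats learning an honest tree directly (Athey and Imbens, 2016).

This leaves open whether the blackbox is needed. Shallow trees, stratification and low-order linear regression see the data only through *subgroup tables*, such as the recovery rates of treated and untreated diabetic smokers. Such tables can be published and checked. If direct methods fail because the tables lack the information, then something like an oracle is unavoidable. If they merely use the tables badly, then a better direct method exists.

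We show that both cases occur, and that one quantity separates them. Let $b$ be the mean untreated outcome and $\pi$ the propensity score. Let $E_k(f)$ be the uniform error of the best degree-$k$ polynomial approximation to $f$, and let $R_k(f)$ be the same for ratios of such polynomials. Suppose the effect is a tree of depth $\ell$.

- Tables of order $20k+2\ell$ determine the effect to within $O(R_k(b)R_k(\pi))$. The analyst needs no knowledge of $b$, $\pi$ or the covariate distribution.
- For *every* $b$ and $\pi$ on disjoint sets of possibly correlated covariates, any analysis of order-$K$ tables has worst-case error $\Omega(R_K(b)R_K(\pi))$.
- On the same pairs, honest trees and regression adjustment have worst-case error $\Omega(E_K(b)E_K(\pi))$.

The gap can be exponential. If $b$ and $\pi$ are majority votes over $d/2$ risk factors each, the standard methods need order $\Omega(d)$, while order $O(\log d)$ suffices for any fixed accuracy.

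Our upper bound is algorithmic. From $n$ records, in time polynomial in $n$ and $d^{k+\ell}$, we learn a tree with the same approximation term and a sampling term of order $\tilde O(1/n)$ in squared error. The obstacle is that least squares over rational functions is nonconvex. We solve a convex problem whose solution need not be accurate on the population. It is accurate on certain reweighted populations, which depend on unknown denominators. A second convex problem recovers the effect without identifying those populations.

Finally, we compare our approach with the use of an oracle. For some confounders given by linear thresholds, no table of order below $\Omega(d)$ helps. For other classes, training an oracle takes $d^{\Omega(J)}$ statistical queries or inverse precision, while our algorithm reaches any fixed accuracy in time $d^{O(\sqrt J)}$.

**Related work.** Cochran (1968) studied how much bias stratification removes, and trees are still used for this purpose (Teng and Lin, 2026). The closest upper bound is for series regression, whose bias is a product of two approximation errors from a fixed linear space (Donald and Newey, 1994). Doubly robust learners instead have a product of estimation errors (Chernozhukov et al., 2018; Kennedy, 2023). Recent work sharpens these rates for general blackbox classes (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). Those results assume that one can optimize over the classes using individual records. They do not address running time or the information in tables. Distribution-free regression for ReLU networks by polynomial kernels takes time exponential in the inverse error (Goel et al., 2017).

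Our tools come from several sources. The advantage of rational approximation is due to Newman (1964). Beigel et al. (1995) used it in complexity theory, and Klivans et al. (2004) used it to learn from noiseless labels. Bogdanov et al. (2016) relate low-order marginals to polynomial approximation. Sherstov (2013) developed dual witnesses for rational approximation and combined them across blocks of variables, as we do. Our programs use localizing matrices (Lasserre, 2001), reweighting by sums of squares (Barak et al., 2017), and a doubly robust form of the score of Robins et al. (1992). Our trimming step follows Dunagan and Vempala (2004).

## 2 Preliminaries

A *study* is a distribution of covariates $X\in\{0,1\}^d$, a treatment $T\in\{0,1\}$, and potential outcomes $Y_0,Y_1\in[0,1]$. We observe $(X,T,Y)$ with $Y=Y_T$. The law of $X$ is arbitrary. Numerical features can be written in binary, which preserves linear functions. Let
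$$b(x)=\mathbb E[Y_0\mid x],\qquad \pi(x)=\mathbb P(T=1\mid x),\qquad \tau(x)=\mathbb E[Y_1-Y_0\mid x].$$
We regard these functions as defined on the whole cube. As in Kim and Bastani (2019), the error of an estimate is $\epsilon_{\rm PEHE}(\hat\tau)=\mathbb E[(\hat\tau(X)-\tau(X))^2]$.

**Assumption 2.1.** We have $(Y_0,Y_1)\perp T\mid X$, and $\eta\le\pi\le1-\eta$ for a known rational constant $\eta\in(0,1/4]$.

Let $V_j$ be the space of polynomials of degree at most $j$ on the cube. Let $\Sigma_j$ be the set of sums of squares of members of $V_j$.

**Definition 2.2.** The *polynomial* and *rational approximation errors* of $f$ are
$$E_k(f)=\inf_{p\in V_k}\|f-p\|_\infty,\qquad R_k(f)=\inf_{p,q\in V_k,\ q>0}\|f-p/q\|_\infty .$$
We write $\rho_k=R_k(b)R_k(\pi)$.

For $f$ with values in $[0,1]$, we have $R_k(f)\le E_k(f)\le1/2$. Hence $\rho_k$ is small as soon as one factor is small, even if the other function is arbitrary.

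A *cell* is a conjunction of literals, and its *width* is their number. Let $\zeta_\ell$ be the uniform distance from $\tau$ to the nearest decision tree of depth at most $\ell$ with leaf values in $[-1,1]$.

**Definition 2.3.** The *order-$K$ tables* of a study are the joint laws of $(X_I,T,Y)$ for all $|I|\le K$. An *order-$K$ analysis* is any map from these tables to an estimate $\hat\tau$.

## 3 Learning Causal Trees without an Oracle

Our algorithm takes $n$ independent records, a degree $k\ge1$, a depth $\ell$, and a failure probability $\delta$. It estimates one effect in each cell of width at most $2\ell$, and then finds a tree consistent with these estimates.

**Estimating the effect in a cell.** Let $\hat{\mathbb E}$ denote expectation under a distribution of $(X,T,Y)$ whose covariates lie in a set $\mathcal S$. We solve three programs in order. First, we find $q\in\Sigma_k$ and $p\in V_{2k}$, with $q\ge1$ and $|p|\le2q$ on $\mathcal S$, such that
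$$\big|\hat{\mathbb E}[(1-T)(qY-p)\,g^2]\big|\le\alpha\,\hat{\mathbb E}[qg^2]\quad\text{for all }g\in V_{9k}.\tag{1}$$
Second, we find $s\in\Sigma_k$ and $r\in V_{2k}$, with $s\ge1$ and $0\le r\le(1-\eta/2)s$ on $\mathcal S$, such that
$$\big|\hat{\mathbb E}[(sT-r)\,g^2]\big|\le\beta\,\hat{\mathbb E}[sg^2]\quad\text{for all }g\in V_{9k}.\tag{2}$$
Set $\hat b=p/q$, $\hat\pi=r/s$, $B=q^3s^3$, and
$$U_\theta=(T-\hat\pi)(Y-\theta T-\hat b).$$
Third, we find $\theta\in[-1,1]$ and $w\in\Sigma_{2k}$, with $w\ge1$ on $\mathcal S$, such that
$$\big|\hat{\mathbb E}[Bw\,U_\theta\,g^2]\big|\le\gamma\,\hat{\mathbb E}[Bwg^2]\quad\text{for all }g\in V_{2k}.\tag{3}$$
Thus (3) seeks a weighted population in which the adjusted effect is stable under every further reweighting by $g^2$. We return its value of $\theta$, denoted $\hat\theta$.

The tolerances $\alpha,\beta,\gamma$ and the value $\theta$ range over a grid of step $\iota$. We increase each tolerance until a feasible point is found. With these numbers fixed, each program is semidefinite, and depends on $\hat{\mathbb E}$ only through its order-$20k$ tables.

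**Trimming.** A polynomial weight could concentrate on a single noisy record. To prevent this, we remove records of high leverage. The *leverage* of record $i$ in a set $I$ is
$$\max_{h\in V_{20k}}\ \frac{h(x_i)^2}{\sum_{j\in I}h(x_j)^2},$$
where $h$ ranges over polynomials not vanishing on all of $I$. Let
$$N=\dim V_{20k}\le(d+1)^{20k},\qquad L=\lceil\ln(nN)\rceil,$$
$$\Lambda=\lceil\ln(12N(2d+1)^{2\ell}/\delta)\rceil,\qquad C=1400/\eta^3.$$
For a cell $c$ containing $n_c>0$ records, let $\kappa_c=2N^2L/n_c$. Let $\sigma_c$ be $\sqrt{N^3L\Lambda/n_c}$, rounded up to a multiple of $1/n$.

> **Algorithm 1.** Learning an effect tree without an oracle.
>
> 1. For each cell $c$ of width at most $2\ell$ with $n_c>0$:
>    - Starting from the records in $c$, delete one of leverage above $\kappa_c$, recompute the leverages, and repeat until there is none.
>    - Solve (1)–(3) to obtain $\hat\theta_c$. Use the empirical distribution and the covariate set of the retained records, with $\iota=1/n$.
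> 2. Give a leaf $A$ with value $v\in[-1,1]$ the cost $\max_c(|v-\hat\theta_c|-C\sigma_c)_+$. Here $c$ ranges over the intersections of $A$ with cells of width at most $\ell$ for which $n_c>0$. An empty maximum is zero.
> 3. Return a tree of depth at most $\ell$ minimizing the largest leaf cost.

Step 3 is a dynamic program over cells, as in Mehta and Raghavan (2002).

## 4 Theoretical Guarantees

We first bound the error in one cell, and then the error of the tree. Next, we show that no analysis of tables has a better approximation term.

**Error in a cell.** The following condition says that sampling noise is small relative to every polynomial weight, however uneven.

**Definition 4.1.** A distribution $\hat{\mathbb E}$ is *$\sigma$-regular* if, for all $h\in V_{20k}$ and $Z\in\{T,Y,TY\}$,
$$\big|\hat{\mathbb E}[h(X)(Z-\mathbb E[Z\mid X])]\big|\le\sigma\,\hat{\mathbb E}|h(X)|.$$

**Lemma 4.2.** *Suppose $\hat{\mathbb E}$ is $\sigma$-regular, $\iota\le\sigma$, and $|\tau-\theta^*|\le\zeta$ on $\mathcal S$ for some $\theta^*\in[-1,1]$. Then*
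$$|\hat\theta-\theta^*|\le C(\rho_k+\zeta+\sigma).$$
*In the setting of Algorithm 1, an estimate with this guarantee can be computed in time polynomial in $N$ and the input length.*

The proof is in Appendix A.1.

**Lemma 4.3.** *Trimming never empties a cell. With probability at least $1-\delta/2$, the retained records are $\sigma_c$-regular in every cell $c$.*

The proof is in Appendix A.2.

**Error of the tree.** Together, these lemmas give our main guarantee.

**Theorem 4.4.** *Algorithm 1 runs in time polynomial in $(d+1)^{k+\ell}$ and the input length. With probability at least $1-\delta$, its output satisfies*
$$\epsilon_{\rm PEHE}(\hat\tau)\le O(\eta^{-6})\left(R_k(b)^2R_k(\pi)^2+\zeta_\ell^2+\frac{4^\ell N^3L\Lambda}{n}\right).$$

The proof is in Appendix A.3. The bound does not depend on the coefficients of the approximating polynomials. This matters because good denominators often vary over an exponentially large range.

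**Optimality among analyses of tables.** The product of rational errors is also a lower bound.

**Theorem 4.5.**

*(i) For every $\sigma>0$, there is an order-$(20k+2\ell)$ analysis that outputs a depth-$\ell$ tree with $\epsilon_{\rm PEHE}\le4C^2(\rho_k+\sigma)^2$ on every study with $\zeta_\ell=0$.*

*(ii) Let $b$ take values in $[1/4,3/4]$, and let $b$ and $\pi$ depend on disjoint sets of covariates. For every order-$K$ analysis, there is a study with baseline $b$, propensity $\pi$ and a constant effect on which $\epsilon_{\rm PEHE}\ge\rho_K^2/5$.*

The proof is in Appendix A.4. Part (ii) holds even if the analyst is told $b$ and $\pi$.

For a class $\mathcal F$, write $R_k(\mathcal F)=\sup_{f\in\mathcal F}R_k(f)$. Let $\mathrm{Risk}_K(\mathcal F,\mathcal G)$ be the minimax PEHE of order-$K$ analyses over studies with $b\in\mathcal F$, $\pi\in\mathcal G$ and $\zeta_\ell=0$.

**Corollary 4.6.** *Let $\mathcal F$ and $\mathcal G$ take values in $[1/4,3/4]$ and $[\eta,1-\eta]$, respectively. Suppose both are closed under permuting covariates, and each member uses at most $d/2$ covariates. If $k=\lfloor(K-2\ell)/20\rfloor\ge1$, then*
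$$\tfrac15R_K(\mathcal F)^2R_K(\mathcal G)^2\le\mathrm{Risk}_K(\mathcal F,\mathcal G)\le4C^2R_k(\mathcal F)^2R_k(\mathcal G)^2 .$$

For the lower bound, permute each pair $(b,\pi)$ onto disjoint covariates and apply Theorem 4.5(ii).

**Standard direct methods.** The usual estimators do not attain this bound, even with unlimited data.

**Theorem 4.7.** *Let $b$ and $\pi$ depend on disjoint sets of covariates. There is a study with this baseline and propensity, and with $\tau=0$, on which each of the following has $\epsilon_{\rm PEHE}\ge16E_K(b)^2E_K(\pi)^2$:*

*(i) any tree of depth at most $K$ whose leaves report the difference between treated and control means;*

*(ii) the coefficient of $T$ in the least squares regression of $Y$ on $T$ and $V_{\lfloor K/2\rfloor}$.*

**Theorem 4.8.** *Let $f:\{0,1\}^d\to[0,1]$ and $\pi$ depend on disjoint sets of covariates. There are two studies with $b=0$, $\tau=f$ and propensity $\pi$ that have the same order-$K$ tables, and whose average effects differ by $2\eta E_K(f)E_K(1/\pi)$.*

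Both proofs are in Appendix A.5.

**Discussion.** The bound of Kim and Bastani (2019) has an oracle term, an approximation term and a sampling term. Theorem 4.4 replaces the oracle term by a property of the study itself. Its approximation term concerns only the effect, so the outcome need not be interpretable. In exchange, approximation is measured uniformly rather than in mean square.

Some restriction on the effect is necessary. By Theorem 4.8, if the effect is unrestricted, then even its average is subject to the polynomial barrier. The simplicity of the effect is what allows an estimate from a reweighted population to be transferred to everyone.

## 5 Representations and Oracles

Oracles based on causal representations have the form $h(\Phi(x),t)$ (Shalit et al., 2017). Kim and Bastani (2019) observe that such a composition is uninterpretable even when $\Phi$ is linear and $h$ is a tree. It can nonetheless have low rational degree. The following bounds are standard consequences of Newman (1964) and Blum (1992).

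**Lemma 5.1.** *Let $f$ take values in $[0,1]$, and let $A\ge2$ and $0<\varepsilon\le1/2$. Then $R_k(f)\le\varepsilon$ in each of the following cases.*

| Function $f$ | Degree $k$ |
|---|---|
| Rule list of any length, with rules of width at most $j$ | $j$ |
| Regression tree with $j$ leaves, of any depth | $\lceil\log_2 j\rceil$ |
| Any function of $j$ linear thresholds, each with integer coefficients of total size at most $A$ | $O(j\log A\log(j/\varepsilon))$ |
| $c_0+\sum_{i=1}^jc_i\max(0,z_i(x))$, with $z_i$ affine, $\lvert z_i\rvert\le1$ and $\sum_{i\ge1}\lvert c_i\rvert\le A$ | $O(j\log^2(A/\varepsilon))$ |

Appendix A.6 includes a proof.

For example, suppose the effect is a depth-$\ell$ tree, one of $b,\pi$ is a network as in the last row, and the other is arbitrary. Then Algorithm 1 reaches PEHE $\varepsilon$ with constant confidence using time and samples $(d+1)^{O(j\log^2(A/\varepsilon)+\ell)}$, for every covariate distribution.

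For majority on $d/2$ bits, the third row gives degree $O(\log d\log(1/\varepsilon))$. In contrast, $E_K(\mathrm{MAJ})\ge1/3$ for $K\le cd$, where $c>0$ is absolute (Paturi, 1992). Rescaling majority to $[1/4,3/4]$ and applying Theorems 4.5 and 4.7 gives the exponential gap stated in the introduction.

**When tables cannot replace an oracle.** Sherstov (2021) shows that there is $c>0$ such that, for all large $j$, some halfspace $H:\{0,1\}^j\to\{0,1\}$ has $R_K(H)\ge1/4$ for all $K\le cj$. Take $b$ and $\pi$ to be copies of $1/4+H/2$ on the two halves of the covariates. Theorem 4.5(ii) gives the following.

**Corollary 5.2.** *There are $c,c'>0$ such that, for all large even $d$, some baseline and propensity, each determined by one linear threshold, force every order-$\lfloor cd\rfloor$ analysis to have worst-case PEHE at least $c'$, even for constant effects.*

Halfspaces have VC dimension $d+1$, so $\tilde O(d)$ individual records suffice to fit an oracle to any fixed accuracy. Here the indirect approach has an advantage that no better use of low-order tables can remove.

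**When an oracle cannot be trained.** A *statistical query* with tolerance $\lambda$ returns the mean of a function $g(X,T,Y)\in[-1,1]$ to within $\lambda$. The function $g$ is otherwise unrestricted.

**Theorem 5.3.** *Let $J$ be a positive multiple of $4$, let $v\ge J$ be prime, and set $d=2Jv$ and $M=v^{J/2}$. There is a class $\mathcal F$ of functions into $[1/4,3/4]$ with the following properties.*

*(i) $R_k(\mathcal F)\le\varepsilon$ whenever $0<\varepsilon<1$ and $k\ge4\sqrt{J\ln(1/\varepsilon)}+2$.*

*(ii) Consider any learner making at most $M^{1/4}$ statistical queries with tolerance $M^{-1/4}$. There are a study with uniform covariates and $b,\pi\in\mathcal F$, and valid query answers, for which its estimates of $b$ and $\pi$ both have mean squared error at least $1/64$, with probability at least $1-M^{-1/4}-512/M$.*

The proof is in Appendix A.7.

Thus no guarantee stated in terms of oracle error, or of a product of nuisance errors, can give small PEHE uniformly over $\mathcal F$ within this budget. Algorithm 1 reaches any fixed accuracy over $\mathcal F$ in time $d^{O(\sqrt J+\ell)}$ whenever $\zeta_\ell=0$. This compares guarantees over a class. It does not say that every oracle-based estimate is wrong on the particular studies in (ii).

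## 6 Conclusion

When the treatment effect is a shallow tree, rational approximation determines how much confounding subgroup tables can remove, and convex programming attains this limit without an oracle. Our results are theoretical, and the factor $20$ in the order makes the programs too large for direct use. Two questions remain: how far this factor can be reduced, and what replaces uniform rational approximation when the covariate distribution is fixed.

## A Proofs

### A.1 Proof of Lemma 4.2

The error bound is trivial for $\sigma>1$, so assume $\sigma\le1$.

**Reference approximations.** Suppose a function has range in $[\mu-H,\mu+H]$ and a rational approximation with error $e$. Contracting the approximation toward $\mu$ by the factor $H/(H+e)$ puts it in that interval, keeps its denominator, and at most doubles its error. Hence there are $p_*,q_*,r_*,s_*\in V_k$ such that, on $\mathcal S$,
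$$q_*\ge1,\qquad 0\le p_*/q_*\le1,\qquad |b-p_*/q_*|\le a:=2R_k(b)+\sigma,$$
$$s_*\ge1,\qquad \eta\le r_*/s_*\le1-\eta,\qquad |\pi-r_*/s_*|\le a':=2R_k(\pi)+\sigma.$$

In Algorithm 1, we may take their coefficients to have $\mathrm{poly}(n,N)$ bits. Indeed, $\sigma\ge1/n$ leaves room to round the values of $b$ and $\pi$, and the error bounds, to multiples of $1/(8n)$. After clearing denominators, the requirements form a feasible system of $O(n)$ linear inequalities with $O(\log n)$-bit coefficients. Such a system has a solution of polynomial size.

**Tolerances of the first two programs.** Consider any $(p,q)$ meeting the range constraints of (1). We have
$$(1-T)(qY-p)=qY-qTY+pT-p,$$
and $|p|\le2q$. Regularity therefore gives, for $g\in V_{9k}$,
$$\Big|\hat{\mathbb E}[(1-T)(qY-p)g^2]-\hat{\mathbb E}[q(1-\pi)(b-p/q)g^2]\Big|\le4\sigma\,\hat{\mathbb E}[qg^2].\tag{4}$$
So every such pair with $|p/q-p_*/q_*|\le\sigma$ on $\mathcal S$ is feasible once $\alpha\ge a+5\sigma$. One such pair is $(p_*q_*,q_*^2)$. Allowing for the grid, the search stops with $\alpha\le a+6\sigma$. Likewise, $\beta\le a'+6\sigma$.

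**Accuracy under unknown weights.** Now let $(p,q)$ be the pair that was found. Put $D=(1-\pi)(b-\hat b)$ and $e=a+10\sigma$. By (1) and (4),
$$|\hat{\mathbb E}[qDg^2]|\le e\,\hat{\mathbb E}[qg^2]\quad\text{for all }g\in V_{9k}.$$
Apply this to $g=tg_1\pm g_2/t$, subtract, and optimize over $t>0$. We obtain
$$|\hat{\mathbb E}[qDg_1g_2]|\le e\sqrt{\hat{\mathbb E}[qg_1^2]\,\hat{\mathbb E}[qg_2^2]}\quad\text{for all }g_1,g_2\in V_{9k}.\tag{5}$$

Let $\Delta=p_*/q_*-\hat b$ and fix $u\in V_{6k}$. Then
$$g_1=uqq_*\Delta=u(p_*q-pq_*),\qquad g_2=uqq_*$$
both lie in $V_{9k}$. Define $\langle f,f'\rangle=\hat{\mathbb E}[q^3q_*^2u^2ff']$, with seminorm $\|\cdot\|$. Inequality (5) reads $|\langle D,\Delta\rangle|\le e\|\Delta\|\|1\|$. Since
$$D=(1-\pi)\Delta+(1-\pi)(b-p_*/q_*),$$
we get $\eta\|\Delta\|^2\le(e+a)\|\Delta\|\|1\|$. Consequently,
$$\|b-\hat b\|\le\Big(a+\frac{e+a}{\eta}\Big)\|1\|\le e_b\|1\|,\qquad e_b:=\frac{13(R_k(b)+\sigma)}{\eta}.$$

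The square of this inequality is linear in $u^2$, so it remains true with $u^2$ replaced by any member of $\Sigma_{6k}$. The same argument applies to (2), with $D=\pi-\hat\pi$. It bounds $\pi-\hat\pi$ by $e_\pi:=13(R_k(\pi)+\sigma)$ in the same sense, under every weight in $s^3s_*^2\Sigma_{6k}$.

For $u\in V_{2k}$, define
$$W_u=B(q_*s_*u)^2.$$
This weight lies in both $q^3q_*^2\Sigma_{6k}$ and $s^3s_*^2\Sigma_{6k}$, because $q^3,s^3\in\Sigma_{3k}$. By Cauchy–Schwarz,
$$\hat{\mathbb E}\big[W_u\,|b-\hat b|\,|\pi-\hat\pi|\big]\le e_be_\pi\,\hat{\mathbb E}[W_u].\tag{6}$$

**The score.** Expanding, and then using ignorability,
$$U_\theta=TY-\hat\pi Y-\big(\theta(1-\hat\pi)+\hat b\big)T+\hat\pi\hat b,$$
$$\mathbb E[U_\theta\mid X]=\pi(1-\hat\pi)(\tau-\theta)+(\pi-\hat\pi)(b-\hat b).$$
In the second line, $\hat b$ and $\hat\pi$ are treated as fixed functions. In $W_uU_\theta$, the coefficients of $TY$, $Y$ and $T$ belong to $V_{20k}$. On $\mathcal S$ they are bounded in absolute value by $W_u$, $W_u$ and $3W_u$. So regularity and (6) give, for all $u\in V_{2k}$ and $\theta\in[-1,1]$,
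$$\Big|\hat{\mathbb E}[W_uU_\theta]-(\theta^*-\theta)\,\hat{\mathbb E}[W_u\pi(1-\hat\pi)]\Big|\le\Gamma\,\hat{\mathbb E}[W_u],\tag{7}$$
where $\Gamma=e_be_\pi+\zeta+5\sigma$.

**The third program.** We use (7) twice, exchanging the roles of the weight and the test polynomial.

First take $w=(q_*s_*)^2$, and a grid point $\theta$ within $\sigma$ of $\theta^*$. By (7) with $u=g$, this choice is feasible at tolerance $\Gamma+\sigma$. Since $|U_\theta|\le4$ and $w\ge1$, it stays feasible at tolerance $\Gamma+2\sigma$ after adding to $w$ any member of $\Sigma_{2k}$ bounded by $\sigma/4$. The search therefore stops with $\gamma\le\Gamma+3\sigma$.

Next let $(\hat\theta,w)$ be the solution found, and write $w=\sum_iu_i^2$ with $u_i\in V_{2k}$. Put
$$W=\sum_iW_{u_i}=Bw(q_*s_*)^2,$$
which is at least $1$ on $\mathcal S$. Taking $g=q_*s_*$ in (3) gives $|\hat{\mathbb E}[WU_{\hat\theta}]|\le\gamma\hat{\mathbb E}[W]$. Sum (7) over the $u_i$ and use $\pi(1-\hat\pi)\ge\eta^2/2$. This yields
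$$|\hat\theta-\theta^*|\le\frac{2}{\eta^2}(2\Gamma+3\sigma).$$
Finally, $(R_k(b)+\sigma)(R_k(\pi)+\sigma)\le\rho_k+2\sigma$, so $\Gamma\le343(\rho_k+\zeta+\sigma)/\eta$. The error bound follows.

**Running time.** Represent each sum of squares by a positive semidefinite Gram matrix in the monomial basis. Each feasible set is then defined by rational linear and semidefinite constraints, and has an exact polynomial-time separation oracle.

Let $\lambda=\eta/(10nN)$. Add $\lambda I$ to the Gram matrix of $q_*^2$, $s_*^2$ or $(q_*s_*)^2$, as appropriate. Then perturb the matrix and the numerator coefficients by at most $\lambda$ in Euclidean norm. The matrix remains positive semidefinite. The polynomial it represents increases by a sum of squares bounded by $2\lambda N\le\sigma/4$. The ratios in (1) and (2) move by at most $3\lambda N\le\min(\sigma,\eta/2)$.

These perturbations were allowed above. Thus, at the stated tolerances, each feasible set contains a ball of radius $\lambda$ within distance $2^{\mathrm{poly}(n,N)}$ of the origin. The ellipsoid method then finds a feasible point within a polynomial budget (Grötschel et al., 1988). Running it with that budget at each grid point gives the same bounds on $\alpha$, $\beta$ and $\gamma$. At tolerance $4$, inequalities (1)–(3) hold automatically, so each search ends after $O(n^2)$ runs. ∎

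### A.2 Proof of Lemma 4.3

Let $\phi(x)\in\{0,1\}^N$ list the monomials of $V_{20k}$, and let $G=\sum_{i\in I}\phi(x_i)\phi(x_i)^\top$ for the current set $I$. The leverage of record $i$ is $\phi(x_i)^\top G^+\phi(x_i)\le1$. If $\kappa_c\ge1$, nothing is deleted, so assume $\kappa_c<1$.

The product of the nonzero eigenvalues of $G$ is a sum of principal minors, and hence a positive integer. It is at most $(nN)^N$. Deleting a record of leverage $1$ lowers the rank, which happens at most $N$ times. Any other deletion preserves the rank and multiplies the product by less than $1-\kappa_c$. This happens at most $NL/\kappa_c$ times at each rank. Since $n_c>2N^2L$, the number of deletions is at most
$$N+N^2L/\kappa_c=N+n_c/2<n_c .$$

Regard $h\in V_{20k}$ as a vector indexed by the retained records. Then $\|h\|_\infty\le\sqrt{\kappa_c}\|h\|_2$. Since $\|h\|_2^2\le\|h\|_\infty\|h\|_1$, we have $\|h\|_2\le\sqrt{\kappa_c}\|h\|_1$.

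Condition on all the covariates. This fixes the retained records, and we fix an orthonormal basis for the space of vectors $h$. For $Z\in\{T,Y,TY\}$, the variables $\xi_i=Z_i-\mathbb E[Z\mid x_i]$ are independent and centered, each with range of length at most $1$. By Hoeffding's inequality, each basis coefficient of $\xi$ has absolute value at most $\sqrt{\Lambda/2}$, except with probability $2e^{-\Lambda}$.

There are at most $3N(2d+1)^{2\ell}$ such coefficients over all cells and choices of $Z$. With probability at least $1-\delta/2$, all the bounds hold, and then
$$|\langle h,\xi\rangle|\le\sqrt{N\Lambda/2}\,\|h\|_2\le\sqrt{\kappa_cN\Lambda/2}\,\|h\|_1\le\sigma_c\|h\|_1 .\qquad∎$$

### A.3 Proof of Theorem 4.4

There are at most $(2d+1)^{2\ell}$ cells, so the running time follows from Lemma 4.2.

Work on the event of Lemma 4.3, and let $\tilde\tau$ be a tree attaining $\zeta_\ell$. Suppose a cell $c$ with $n_c>0$ lies in a leaf of $\tilde\tau$ with value $\tilde v$. Lemma 4.2 gives
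$$|\hat\theta_c-\tilde v|\le C(\rho_k+\zeta_\ell+\sigma_c).$$
Thus every leaf of $\tilde\tau$ has cost at most $C(\rho_k+\zeta_\ell)$, and so does every leaf of $\hat\tau$.

The intersections of the leaves of the two trees partition the cube into at most $4^\ell$ cells. On each such cell with $n_c>0$,
$$|\hat\tau-\tilde\tau|\le2C(\rho_k+\zeta_\ell+\sigma_c).\tag{8}$$

By the Chernoff bound, with probability at least $1-\delta/2$, every cell of width at most $2\ell$ with $\mathbb P(c)\ge8\Lambda/n$ has $n_c\ge n\mathbb P(c)/2$. Rounding at most doubles $\sigma_c$, so these cells satisfy $\mathbb P(c)\sigma_c^2\le8N^3L\Lambda/n$. Every other cell contributes at most $32\Lambda/n$ to $\mathbb E[(\hat\tau-\tilde\tau)^2]$. Sum over the partition, and use
$$\epsilon_{\rm PEHE}(\hat\tau)\le2\,\mathbb E[(\hat\tau-\tilde\tau)^2]+2\zeta_\ell^2 .\qquad∎$$

### A.4 Proof of Theorem 4.5

**Upper bound.** In each cell of width at most $2\ell$ and positive probability, solve (1)–(3) using the conditional population law. Take $\mathcal S$ to be the whole cell and $\iota\le\sigma$. This law is $0$-regular, and the programs need only tables of order $20k+2\ell$. Run steps 2 and 3 of Algorithm 1 on these cells, with $\sigma_c=\sigma$. Inequality (8) gives (i).

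**A dual witness.** Let $f$ be a function on a cube, and let $\nu$ be a function with $0<\nu<R_K(f)$ everywhere. We claim that there are a distribution $P$ and a function $a$ with $|a|\le1$ such that
$$\mathbb E_P[ag]=0,\qquad\mathbb E_P[afg]=\mathbb E_P[\nu g]\quad\text{for all }g\in V_K.\tag{9}$$

The strict inequalities $\nu q\mp(fq-p)>0$, imposed at every point, have no solution with $p,q\in V_K$. A solution would have $q>0$ and $\|f-p/q\|_\infty<R_K(f)$. By Gordan's theorem, there are nonnegative functions $\psi_+,\psi_-$, not both zero, such that for all $p,q\in V_K$,
$$\sum_x\big[\psi_+(\nu q-fq+p)+\psi_-(\nu q+fq-p)\big]=0 .$$
Take $P$ proportional to $\psi_++\psi_-$. Take $a=(\psi_+-\psi_-)/(\psi_++\psi_-)$ on its support, and $a=0$ elsewhere. Setting $q=0$, and then $p=0$, proves (9).

**Lower bound.** We may assume $\rho_K>0$. Write the covariates as $(x,x')$, with $b=b(x)$ and $\pi=\pi(x')$. Adding irrelevant covariates changes neither $R_K$ nor $E_K$. Fix $0<\varepsilon<R_K(b)$ and $0<\lambda<4R_K(\pi)$.

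Apply (9) to $b$ with $\nu=\varepsilon$, obtaining $(P,a)$. Apply it to $\pi$ with $\nu=\lambda\pi(1-\pi)$, obtaining $(P',a')$. Define
$$u=\frac{\lambda\pi+a'}{1+\lambda},\qquad\theta=\frac{\varepsilon\lambda}{1+\lambda}.$$
Then $|u|\le1$ and $\theta<1/4$. For polynomials $g'(x')$ of degree at most $K$,
$$\mathbb E_{P'}[ug']=\mathbb E_{P'}[u\pi g']=\frac{\lambda}{1+\lambda}\,\mathbb E_{P'}[\pi g'].\tag{10}$$

Consider two studies with Bernoulli outcomes, baseline $b$ and propensity $\pi$:

- Study 1 has covariate law $(1+a(x)u(x'))P(x)P'(x')$ and effect $0$.
- Study 2 has covariate law $P(x)P'(x')$ and effect $\theta$.

The first law is a probability distribution because $|au|\le1$ and $\mathbb E_P[a]=0$.

Let $g(x)g'(x')$ be a monomial of degree at most $K$. Since $\mathbb E_P[ag]=0$, the studies agree on the means of $gg'$ and $Tgg'$. By (9) and (10), both studies also have
$$\mathbb E[Ygg']=\mathbb E_P[bg]\,\mathbb E_{P'}[g']+\theta\,\mathbb E_P[g]\,\mathbb E_{P'}[\pi g'],$$
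$$\mathbb E[TYgg']=\mathbb E_P[bg]\,\mathbb E_{P'}[\pi g']+\theta\,\mathbb E_P[g]\,\mathbb E_{P'}[\pi g'].$$
As $T$ and $Y$ are binary, their order-$K$ tables coincide. An analysis therefore returns the same $\hat\tau$ in both.

The two covariate laws are within total variation distance $1/2$, so their pointwise minimum has mass at least $1/2$. Also $\hat\tau^2+(\hat\tau-\theta)^2\ge\theta^2/2$. Hence one of the studies has PEHE at least $\theta^2/8$. Since $\lambda<2$, this is at least $\varepsilon^2\lambda^2/72$. As $\varepsilon$ and $\lambda$ approach their upper limits, this quantity tends to $2\rho_K^2/9>\rho_K^2/5$. ∎

### A.5 Proofs of Theorems 4.7 and 4.8

Write the covariates as $(x,x')$ as before. By linear programming duality, every function $f$ has a witness $(P,a)$ with $|a|\le1$, $\mathbb E_P[af]=E_K(f)$, and $\mathbb E_P[ag]=0$ for all $g\in V_K$.

**Theorem 4.7.** Take witnesses $(P,a)$ for $b$ and $(P',a')$ for $\pi$. Use the covariate law $(1+aa')PP'$, zero effect, and Bernoulli outcomes. For $g\in V_K$, the means of $g$, $Tg$ and $Yg$ are the same as under $PP'$. So for each cell $c$ of width at most $K$,
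$$\mathbb P(c)\,\mathrm{Cov}(T,Y\mid c)=\mathbb E_{PP'}[ab\,a'\pi\,1_c].$$
Over the leaves of a tree, the right sides sum to $E_K(b)E_K(\pi)$. A leaf's difference in means is $\mathrm{Cov}(T,Y\mid c)/\mathrm{Var}(T\mid c)$, and the variance is at most $1/4$. Thus $\mathbb E|\hat\tau|\ge4E_K(b)E_K(\pi)$, which proves (i).

For (ii), the projections of $Y$ and $T$ onto $V_{\lfloor K/2\rfloor}$ satisfy the same normal equations as under $PP'$. They are therefore polynomials $p(x)$ and $p'(x')$, with $\mathbb E_P[b-p]=\mathbb E_{P'}[\pi-p']=0$. The coefficient of $T$ is
$$\frac{\mathbb E[(T-p')(Y-p)]}{\mathbb E[(T-p')^2]}=\frac{E_K(b)E_K(\pi)}{\mathbb E[(T-p')^2]}\ge4E_K(b)E_K(\pi).\qquad∎$$

**Theorem 4.8.** Take witnesses $(P,a)$ for $f$ and $(P',a')$ for $1/\pi$. Use Bernoulli outcomes and the two covariate laws $(1\pm\eta aa'/\pi)PP'$.

Let $gg'$ be a monomial of degree at most $K$. The means of $gg'$ and $Tgg'$ do not depend on the sign, because $\mathbb E_P[ag]=0$. Here $Y=TY$, and the sign enters the mean of $Ygg'$ only through
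$$\pm\eta\,\mathbb E_P[afg]\,\mathbb E_{P'}[a'g']=0.$$
So the tables agree. The average effects are $\mathbb E_P[f]\pm\eta E_K(f)E_K(1/\pi)$. ∎

### A.6 Proof of Lemma 5.1

Consider a rule list with indicators $c_i$ and values $v_i$, whose last indicator is identically $1$. The ratio $\sum_i\lambda^iv_ic_i/\sum_i\lambda^ic_i$ tends to $f$ as $\lambda\downarrow0$.

A tree with $j$ leaves has a leaf at depth at most $\log_2j$. Make that leaf the first rule, replace its parent by the sibling subtree, and repeat. This produces an equivalent list of width at most $\log_2j$.

For the remaining rows, given $A'\ge2$ and an integer $t\ge1$, define
$$Q(z)=\prod_{i=0}^{\lceil\log_2A'\rceil}(z+2^i)^{2t},\qquad H(z)=\frac{Q(z)}{Q(z)+Q(-z)}\in[0,1].$$
The denominator is positive. For $1\le z\le A'$, every ratio $|2^i-z|/(2^i+z)$ is at most $1$, and one is at most $1/3$. Hence $H$ is within $9^{-t}$ of $1[z>0]$ whenever $1\le|z|\le A'$.

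For a threshold $1[z\ge0]$ with integer $|z|\le A$, use $H(2z+1)$ with $A'=2A+1$. Substitute these approximations into the multilinear extension of the outer function. The error is at most $j9^{-t}$, and the product of the $j$ denominators is a common denominator.

For a ReLU, take $A'=A/\varepsilon$ and $9^{-t}\le\varepsilon/A$. Then $zH(A'z)$ is within $\varepsilon/A$ of $\max(0,z)$ on $[-1,1]$. Add the $j$ approximations over a common denominator. ∎

### A.7 Proof of Theorem 5.3

For a set $I$ of $J$ covariates, let $z_I=\sum_{i\in I}(-1)^{x_i}$ and
$$f_I=\Big(1-\frac{z_I^2}{J^2}\Big)^{J/4}\prod_{i\in I}(-1)^{x_i}.$$
Let $\mathcal F$ consist of all the functions $1/2+f_I/4$.

**Rational degree.** The function $f_I$ depends only on $z_I$, say $f_I=F(z_I)$, and $|F(z)|\le e^{-z^2/(4J)}$. At most $2\sqrt{J\ln(1/\varepsilon)}+1$ attainable values $j$ have $|F(j)|>\varepsilon$. Sum $F(j)\lambda/(\lambda+(z_I-j)^2)$ over these values and let $\lambda\downarrow0$. This proves (i).

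**An orthogonal family.** Under the uniform law, Jensen's inequality gives
$$\mathbb E[f_I^2]\ge(1-1/J)^{J/2}\ge1/2.$$
The Fourier support of $f_I$ consists of subsets of $I$ of size at least $J/2$, since its first factor has degree $J/2$.

Identify each half of the covariates with $\{1,\dots,J\}\times\mathbb F_v$. The graphs of polynomials of degree below $J/2$ give $M$ sets in each half, with pairwise intersections of size below $J/2$. The corresponding functions $f_I$ are centered and orthogonal.

**The query bound.** We follow the orthogonality argument of Blum et al. (1994). Choose $I$ and $I'$ independently and uniformly from the two families. Take $b=1/2+f_I/4$, $\pi=1/2+f_{I'}/4$, zero effect, and Bernoulli outcomes. With $y=2Y-1$ and $t=2T-1$, the density of $(X,T,Y)$ relative to the uniform law is
$$(1+yf_I/2)(1+tf_{I'}/2).$$

The functions $yf_I$, $tf_{I'}$ and $ytf_If_{I'}$ are pairwise orthogonal and have norm at most $1$. By Bessel's inequality, the squared difference between a query's true mean and its uniform mean averages at most $1/M$ over $(I,I')$.

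Fix the learner's randomness, and answer each query with its uniform mean whenever that answer is valid. By Markov's inequality and a union bound, all the uniform answers are valid except with probability $M^{-1/4}$. The estimates produced from these answers do not depend on $(I,I')$. We may assume that they take values in $[0,1]$.

Put $h=\hat b-1/2$, so that $\|h\|_2\le1/2$. By Bessel's inequality, at most $256$ sets $I$ satisfy $\langle h,f_I\rangle\ge1/32$. For every other $I$,
$$\|\hat b-b\|_2^2\ge\tfrac1{16}\|f_I\|_2^2-\tfrac12\langle h,f_I\rangle\ge\tfrac1{64}.$$
The same holds for $\hat\pi$. A union bound, followed by averaging over the learner's randomness, yields a pair $(I,I')$ satisfying (ii). ∎
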